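# Zero-shot Denoising via Learned Compression: Exact limits of the entropy-penalized objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Zafari, Chen and Jalali showed that a fixed compression code of rate $R$ and distortion $\delta$ denoises an $n$-pixel image in Gaussian noise with mean squared error $O(\delta+\sigma^2R/n)$. They asked for an extension to their zero-shot denoiser, which learns an entropy-penalized code from the noisy patches. We determine how far the bound extends when training comes within $o(R/\log n)$ of the minimum over all codes. We use periodic boundaries and assume $(\log\log n)^2\ll R\le\rho_0\log_2n$ with $\rho_0<1$.

We construct periodic images, with at most $2^R$ distinct patches of each size, on which the error is asymptotically at least $\sigma^2R/\log_2n$ for every patch size and every penalty weight. More generally, consider images whose large patches admit a code of rate $R$ and distortion $\delta$, and allow the output to be blended with the noisy input. The best worst-case error is then asymptotic to
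$$\sigma^2\,\frac{\delta+\sigma^2R/\log_2n}{\delta+\sigma^2}.$$
Blending is unnecessary when $\delta\to0$ and $R=o(\log n)$. The lower bound comes from a sharp signal-to-noise threshold, below which the training objective cannot exploit the repetitions of a random texture.

## 1 Introduction

**Background and motivation.** Let $y=x+z$, where $x\in\mathbb R^n$ and $z\sim\mathcal N(0,\sigma^2I_n)$. Suppose that a known codebook of size $2^R$ represents $x$ with distortion $\delta$. By [1, Theorem 1], the codeword $\hat x$ nearest to $y$ satisfies, with high probability,
$$\frac1{\sqrt n}\|\hat x-x\|_2\le\sqrt\delta+O\Big(\sigma\sqrt{R/n}\Big).\tag{1}$$

This bound motivates the Zero-Shot Neural Compression Denoiser (ZS-NCD) of [1]. ZS-NCD fits a code to the overlapping patches of $y$ by minimizing distortion plus $\lambda$ times code length, and then averages the decoded patches. Its authors credit the entropy term with preventing overfitting, and they leave the analysis of learned codes open.

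**From fixed codes to learned codes.** Consider a tile of $2^R=n^\rho$ pixels and power $s$, repeated to fill the image. Averaging the repetitions gives error $\sigma^2n^{\rho-1}$, so this looks like an easy input for a patch-based method.

Let $\gamma$ be the penalty weight divided by the number of pixels in a patch. A large noisy patch can be coded in three natural ways.

| Description | Reconstruction | Loss per pixel |
|---|---|---|
| None | Zero | $s+\sigma^2$ |
| Position in the tile | Clean patch | $\sigma^2+\rho\gamma\ln n$ |
| Position in the image | Noisy patch | $\gamma\ln n$ |

The second option wins only if $\sigma^2/(1-\rho)<\gamma\ln n<s/\rho$. No such $\gamma$ exists when $s/\sigma^2<\rho/(1-\rho)$. One might hope to escape through smaller patches, better codes, or the averaging step. We prove that none of these helps a code that nearly minimizes the objective.

**Paper contributions.** All results concern near-minimizers over all codes, in the asymptotic regime of Section 3.

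- **A lower bound for every tuning.** Below the threshold, no patch size or penalty weight does asymptotically better than multiplying $y$ by a scalar. Neither does an ensemble of runs (Theorem 1). A version holds for high-count Poisson noise (Corollary 2).
- **A matching upper bound.** We prove a guarantee for learned codes with large patches (Theorem 2). This gives the exact worst-case error when blending with $y$ is allowed (Corollary 1).
- **A sharp threshold.** Just above the threshold, a suitable tuning recovers the texture (Theorem 3).

## 2 Related work

**Compression-based denoising.** The approach goes back to Natarajan [2], Donoho [3], and Weissman and Ordentlich [4]. Song, Özgür and Weissman [5] find the exact asymptotic loss of good codes for stationary sources under a mixing condition. The finite-sample bounds of [1] are the closest to our work, and Nguyen, Nguyen and Bose [6] adapt them to perception constraints. These results do not cover a decoder fitted to the observation at no cost in rate.

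**Learned quantizers and patch methods.** The ZS-NCD objective is that of entropy-constrained vector quantization [7]. Lower bounds for empirical quantizer design, such as [8], concern distortion on fresh data rather than recovery of the clean training signal. Limits of other patch denoisers are studied in [9–11]. In particular, [10] shows that optimally tuned non-local means is suboptimal on edges. We know of no earlier published lower bound for the ZS-NCD objective.

**Memorization and random energy models.** Biroli and Mézard [12] show that a few samples can dominate a kernel sum when the dimension is proportional to the logarithm of the sample size. Hunt, Kamb and Ganguli [13] find a related critical patch scale in diffusion models. Our example has two levels, tile and image. Its threshold is analogous to the condition under which Derrida's two-level random energy model [14] behaves like a one-level model. The proof also borrows the exponential-moment form of the rate-distortion converse [15, 16] and the idea of soft covering [17].

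## 3 Zero-shot compression-based denoising: Theoretical limits

**Patch codes.** Images are real arrays on the torus $\mathbb T=(\mathbb Z/m\mathbb Z)^2$, with $n=m^2$. Patches therefore wrap around the boundary, whereas [1] omits such patches. For $1\le k\le m$ and $K=k^2$, let $u_{[i]}\in\mathbb R^K$ be the $k\times k$ patch of $u$ with corner $i$. For vectors in any dimension $d$, write $\langle v,w\rangle=v^\top w/d$ and $|v|^2=\langle v,v\rangle$.

With $\gamma=\lambda/K$, the normalized ZS-NCD loss of an encoder $f$, decoder $g$ and entropy model $\mathbb P$ is
$$\frac1n\sum_i\Big(|y_{[i]}-g(f(y_{[i]}))|^2-\gamma\ln\mathbb P(f(y_{[i]}))\Big).\tag{2}$$
The encoder induces a partition $\Pi$ of $\mathbb T$, and the decoder assigns a vector $c_S$ to each cell $S$. We call $(\Pi,c)$ a *code*, and write $S(i)$ for the cell containing $i$. By Gibbs' inequality, (2) is at least
$$J(\Pi,c;y)=\frac1n\sum_i|y_{[i]}-c_{S(i)}|^2+\gamma H(\Pi),\qquad H(\Pi)=\sum_{S\in\Pi}\frac{\#S}n\ln\frac n{\#S}.$$
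Under Gaussian noise the patches are almost surely distinct, so every code is realized by some $(f,g,\mathbb P)$ with equality.

Let $V_{k,\gamma}(y)$ be the minimum of $J$. A code is *$\varepsilon$-optimal* if $J\le V_{k,\gamma}(y)+\varepsilon$. Its *output* $\hat x$ averages the $K$ decoded values at each pixel. For every image $w$, linearity and Jensen's inequality give
$$\langle\hat x,w\rangle=\frac1n\sum_i\langle c_{S(i)},w_{[i]}\rangle,\qquad|\hat x-w|^2\le\frac1n\sum_i|c_{S(i)}-w_{[i]}|^2.\tag{3}$$
We allow $\gamma=0$, where the optimal output is $y$ itself.

**Standing assumptions.** We let $n\to\infty$, with $\sigma>0$ fixed and $\delta=\delta_n\ge0$ bounded. We assume that $2^R=\ell^2$ for an integer $\ell$ dividing $m$, and that
$$\frac R{(\ln\ln n)^2}\to\infty,\qquad\rho:=\frac R{\log_2n}\le\rho_0<1$$
for a constant $\rho_0$. Fix any sequence $\varepsilon_n=o(\rho)$, and call a code *near-optimal* if it is $\varepsilon_n$-optimal. "With high probability" means with probability tending to one. Define
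$$s^*=\frac{\rho(\sigma^2+\delta)}{1-\rho},\qquad U=s^*+\delta=\frac{\delta+\rho\sigma^2}{1-\rho},\qquad\mathcal E=\frac{\sigma^2U}{\sigma^2+U}=\sigma^2\frac{\delta+\rho\sigma^2}{\delta+\sigma^2}.$$

**The texture.** Let $\xi$ be the periodic extension of an $\ell\times\ell$ tile of independent standard Gaussians. Let $\omega$ have independent standard Gaussian pixels, with $\xi,\omega,z$ independent. For a fixed $\theta>0$, set
$$x=\sqrt s\,\xi+\sqrt\delta\,\omega,\qquad s=\theta s^*.\tag{4}$$
Adding a constant to the image and to all codewords leaves $J$ unchanged, so negative pixel values are immaterial.

**Theoretical analysis.** Our main result describes every near-optimal code below the threshold. Proofs are collected in Appendix A.

**Theorem 1.** *Let $x$ be given by (4) with $\theta<1$, and put $\beta=(s+\delta)/(s+\delta+\sigma^2)$. Fix $b_0<\infty$. Consider all finite combinations $\tilde x=\sum_jb_j\hat x_j$ with $\sum_j|b_j|\le b_0$, where each $\hat x_j$ is the output of a near-optimal code for some $1\le k_j\le m$ and $\gamma_j\ge0$. With high probability, uniformly over these combinations,*
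$$|\tilde x-x|^2=(1+o(1))\,\beta\sigma^2+|\tilde x-\beta y|^2.$$

The estimate $\beta y$ is the pixelwise Wiener filter, which uses no spatial structure. To leading order, every departure from it adds to the error. Since the statement is uniform, the parameters may even be chosen with knowledge of $x$.

For the upper bound, say that the $k$-patches of $x$ *admit an $(R,\delta)$ codebook* if there is a set $\mathcal C$ of at most $2^R$ vectors with $\min_{c\in\mathcal C}|x_{[i]}-c|^2\le\delta$ for all $i$. The denoiser is not given $\mathcal C$.

**Theorem 2.** *Fix $\eta>0$, let $\ln^2n\le k\le m$, and set*
$$\gamma=(1+\eta)\frac{\sigma^2+\delta}{(1-\rho)\ln n},\qquad b=\frac U{\sigma^2+U}.\tag{5}$$
*Suppose that the $k$-patches of $x$ admit an $(R,\delta)$ codebook. For large $n$, with probability at least $1-1/n$, every near-optimal code satisfies*
$$|\hat x-x|^2\le(1+\eta+o(1))\,U,\qquad|(1-b)\hat x+by-x|^2\le(1+\eta+o(1))\,\mathcal E.$$
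*The bounds are uniform in $x$.*

Let $\mathcal Q_n$ be the class of images whose $k$-patches admit an $(R,\delta)$ codebook for each $\ln^2n\le k\le m$. On this class the two theorems match.

**Corollary 1 (Exact worst-case error).** *Fix $\eta\in(0,1)$, and consider the error $|(1-b)\hat x+by-x|^2$ of near-optimal codes.*

1. *There are $k,\gamma,b$, depending only on $n,R,\delta,\sigma,\eta$, such that for every $x\in\mathcal Q_n$ the error is at most $(1+\eta)\mathcal E$ with high probability.*
2. *There are deterministic images $x\in\mathcal Q_n$ for which, with high probability, the error is at least $(1-\eta)\mathcal E$ for all $k$, all $\gamma$, all $b\in[0,1]$ and all near-optimal codes. If $\delta=0$, these images have at most $2^R$ distinct patches of every size.*

ZS-NCD as defined in [1] has $b=0$, so its best worst-case error lies asymptotically between $\mathcal E$ and $U$. When $\delta\to0$ and $\rho\to0$, both equal
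$$(1+o(1))\Big(\delta+\frac{\sigma^2R}{\log_2n}\Big).$$
Thus (1) extends to near-optimal learned codes with $n$ replaced by $\log n$, and no further. For example, if $\delta=0$ and the tile is repeated $\sqrt n$ times, the worst-case error is asymptotically at least $\sigma^2/2$. Averaging the repetitions gives expected error $\sigma^2/\sqrt n$.

The next result shows that the condition $\theta<1$ is sharp.

**Theorem 3.** *Let $x$ be given by (4) with $\delta=0$ and $\theta>1$. Take $k=\lceil\ln^2n\rceil$, and take $\gamma$ from (5) with $0<\eta<\theta-1$. With high probability, every near-optimal code satisfies $|\hat x-x|^2=o(\rho)$.*

The lower bound also applies to the squared-error loss that [1] uses for Poisson data.

**Corollary 2 (Poisson noise).** *Suppose that $\liminf\rho>0$ and $\alpha/\ln n\to\infty$, and fix $\eta\in(0,1)$. There are images $x\in(\frac14,\frac34)^n$, with at most $2^R$ distinct patches of every size, for which the following holds. Let $y_i\sim\mathrm{Poisson}(\alpha x_i)$ independently. With high probability, for all $k$ and $\gamma$, every $o(1/\alpha)$-optimal code for $y/\alpha$ satisfies $|\hat x-x|^2\ge(1-\eta)\rho/(2\alpha)$.*

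**Remark 1.** The objective causes the loss, and other zero-shot methods avoid it. In the setting of Theorem 2, minimizing distortion over codes with at most $2^R$ cells gives error at most $\delta+o(\rho)$. See Appendix A.4.

**Remark 2.** For large penalties, Theorem 1 requires little of the architecture or the optimizer. If $K\ge\ln n$ and $\lambda\ge2(s+\delta+\sigma^2)\max\{2,K/\ln n\}$, the constant zero code is $o(\rho)$-optimal with high probability (Appendix A.2). The theorem then covers every network whose loss (2) is no larger than that of the zero code.

## 4 Conclusions

For near-minimizers of the ZS-NCD objective, in the regime studied here, the rate term of the fixed-code bound grows from order $\sigma^2R/n$ to order $\sigma^2R/\log n$. The reason is that naming a patch by its position costs only $\log_2n$ bits, however large the patch is.

These results are asymptotic and do not contradict the experiments in [1], since a finite network need not approach the minimum over all codes. They show that a better worst-case guarantee must use some property of the architecture or the optimizer. Two cases remain open: rates $R=O((\log\log n)^2)$, and the exact error without blending when $\rho$ or $\delta$ stays bounded away from zero.

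## Appendix A: Proofs

Write $L=\ln n$, $p=2^R$ and $r=\ln p=\rho L$. By the standing assumptions, $(\ln L)^2/L=o(\rho)$, and $p$ and $\ell$ grow faster than every power of $L$. Throughout, $n$ is large.

A *$t$-texture* is a random image distributed as
$$u=\sqrt t\,\xi+\sqrt{1-t}\,\zeta,$$
where $\zeta$ has independent standard Gaussian pixels and is independent of $\xi$. Each of its patches with $k\le\ell$ has law $\mathcal N(0,I_K)$.

### A.1 Auxiliary lemmas

We use two published results, in which $C,c>0$ are absolute constants.

- **Rogers [18].** For $K\ge9$ and $a\ge1$, a Euclidean ball of radius $a$ in $\mathbb R^K$ can be covered by at most $CK^{5/2}a^K$ unit balls.
- **Hanson–Wright [19].** For a standard Gaussian vector $G$ and a square matrix $A$,
$$\Pr(|G^\top AG-\operatorname{tr}A|>a)\le2\exp\big(-c\min\{a^2/\|A\|_F^2,\ a/\|A\|_{\rm op}\}\big).$$

**Lemma 1.** *Consider independent pixels on a square torus with $N\ge K$ sites. For each site $i$, let $X_i$ be a function of the $k$-patch at $i$.*

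*(a) $\operatorname{Var}(\frac1N\sum_iX_i)\le\frac{4K}{N^2}\sum_i\mathbb EX_i^2$.*

*(b) If $0\le X_i\le N$ and $A>0$, then $\frac1N\sum_iX_i\le\frac2N\sum_i\mathbb EX_i+4KA$ with probability at least $1-4Ke^{-A}$.*

For $\lambda=K\gamma>0$, define the Gaussian rate-distortion Lagrangian
$$\Phi(a)=\min_{0<D\le a}\Big(D+\frac\lambda2\ln\frac aD\Big)=\begin{cases}a,&a\le\lambda/2,\\[2pt] \frac\lambda2\big(1+\ln\frac{2a}\lambda\big),&a>\lambda/2,\end{cases}$$
with $\Phi(0)=0$. It is concave, increasing and 1-Lipschitz.

**Lemma 2.** *For $\tau>0$, $G\sim\mathcal N(0,\tau I_K)$ and $c\in\mathbb R^K$,*
$$\mathbb E\exp\big\{(\Phi(|G|^2)-|G-c|^2)/\gamma\big\}\le1.$$

**Lemma 3.** *Let $G$ have independent $\mathcal N(0,\tau)$ pixels on a square torus with at most $n$ sites, where $\tau>0$ is fixed. With probability $1-e^{-\Omega(L^2)}$, for all $i,j$ and all $k$ between $L^2$ and the side of the torus,*
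$$\big|\langle G_{[i]},G_{[j]}\rangle-\tau\mathbf 1_{i=j}\big|\le1/L.$$

*Proof of Lemma 1.* Each patch meets at most $(2k-1)^2\le4K$ patches, including itself. Bounding each nonzero covariance by $(\mathbb EX_i^2+\mathbb EX_j^2)/2$ gives (a).

For (b), greedy coloring splits the patches into at most $4K$ classes of pairwise disjoint patches. We have $\mathbb Ee^{X_i/N}\le e^{2\mathbb EX_i/N}$. By independence and Markov's inequality, each class satisfies $\sum X_i/N\le2\sum\mathbb EX_i/N+A$ except with probability $e^{-A}$. Sum over the classes. ∎

*Proof of Lemma 2.* If $\tau\le\lambda/2$, use $\Phi(a)\le a$. The expectation is at most
$$\mathbb E\,e^{(2G^\top c-\|c\|_2^2)/\lambda}=e^{\|c\|_2^2(2\tau-\lambda)/\lambda^2}\le1.$$
If $\tau>\lambda/2$, the tangent at $\tau$ gives $\Phi(a)\le\frac\lambda2(\ln\frac{2\tau}\lambda+\frac a\tau)$. The expectation is then at most
$$(2\tau/\lambda)^{K/2}(2\pi\tau)^{-K/2}\int e^{-\|v-c\|_2^2/\lambda}\,dv=1.\qquad∎$$

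*Proof of Lemma 3.* The quadratic form $K\langle G_{[i]},G_{[j]}\rangle$ is given by a partial permutation matrix with $K$ nonzero entries and trace $K\mathbf 1_{i=j}$. Hanson–Wright bounds each failure probability by $2e^{-\Omega(K/L^2)}$. Use $K\ge L^4$ and a union bound over at most $n^3$ triples. ∎

We record two consequences for $t$-textures. Let $k\le\ell$ and $\varphi_i=\varphi(\xi_{[i]},\zeta_{[i]})$. Apply Lemma 1(a) conditionally on $\xi$, and then on the $\ell\times\ell$ torus. The law of total variance gives
$$\operatorname{Var}\Big(\frac1n\sum_i\varphi_i\Big)\le\frac{4K}n\mathbb E\varphi_0^2+\frac{4K}p\mathbb E\big(\mathbb E[\varphi_0\mid\xi]^2\big)\le\frac{8K}p\mathbb E\varphi_0^2.\tag{6}$$
By (6) with $k=1$ and a Gaussian tail bound, with high probability
$$|u|^2=1+o(\rho),\qquad\max_iu_i^2\le4L.\tag{7}$$

### A.2 The optimal loss does not depend on the texture

**Proposition 1.** *Let $u$ be a $t$-texture and $u'$ a $t'$-texture, with $0\le t,t'\le\rho$ and any joint law. With high probability,*
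$$\sup_{1\le k\le m,\ \gamma\ge0}|V_{k,\gamma}(u)-V_{k,\gamma}(u')|=o(\rho).$$

*Proof.* The zero code and the partition into singletons give
$$V_{k,\gamma}(u)\le\min\{|u|^2,\gamma L\}.\tag{8}$$
Put $K_1=L/(8\ln L)$. For $K\le K_1$ we match the patches of the two images. For larger $K$ we show that $V_{k,\gamma}(u)$ is within $o(\rho)$ of a deterministic number that does not depend on $t$.

**Case I: $K\le K_1$.** Partition $\mathbb R$ into two rays and intervals of length $L^{-2}$ covering $[-L,L]$. This partitions $\mathbb R^K$ into at most $L^{4K}\le\sqrt n$ boxes $Q$. Let $\mu=\mathcal N(0,I_K)$. Let $\hat\mu$ be the empirical law of the patches of $u$, and $\mu_\xi$ the law of $u_{[0]}$ given $\xi$.

By Cauchy–Schwarz,
$$\mathbb E\sum_Q\frac{\mu_\xi(Q)^2}{\mu(Q)}\le\mathbb E\int\Big(\frac{d\mu_\xi}{d\mu}\Big)^2d\mu=(1-t)^{-K}.$$
Indeed, pixel $j$ contributes the factor $(1-t^2)^{-1/2}e^{t\xi_j^2/(1+t)}$ to the integral, and this has mean $(1-t)^{-1}$. Hence (6) gives
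$$\mathbb E\sum_Q\frac{(\hat\mu(Q)-\mu(Q))^2}{\mu(Q)}\le\frac{4K}{\sqrt n}+\frac{4K}p(1-t)^{-K}.$$
Since $(1-t)^{-K}\le e^{K_1\rho/(1-\rho_0)}=p^{o(1)}$, the right side decays faster than every power of $1/L$. By Markov's inequality and Cauchy–Schwarz, with high probability $\sum_Q|\hat\mu(Q)-\mu(Q)|\le L^{-6}$ for all $k$ in this range. The same holds for $u'$.

There is therefore a permutation $\pi$ of $\mathbb T$ such that $u_{[i]}$ and $u'_{[\pi(i)]}$ lie in the same box for all but $nL^{-6}$ indices. By (7),
$$\Delta^2:=\frac1n\sum_i|u_{[i]}-u'_{[\pi(i)]}|^2\le L^{-4}+16L^{-5}.$$
Transport an optimal code for $u$ along $\pi$. Its entropy is unchanged, and its distortion $D\le|u|^2$ becomes at most $(\sqrt D+\Delta)^2$. By symmetry, the two optimal losses differ by $O(L^{-2})$ for every $\gamma$.

**Case II: $K_1<K\le L^4$.** Put $\gamma_1=4/K_1$, so that $\gamma_1\ln L=o(\rho)$. Define
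$$a_i=|u_{[i]}|^2,\qquad W(a)=\min\{\Phi(a),\gamma L\},$$
with $W=0$ when $\gamma=0$. We claim that with high probability, uniformly in $k$ and $\gamma\le\gamma_1$,
$$V_{k,\gamma}(u)=\mathbb EW(a_0)+o(\rho).\tag{9}$$
Since $Ka_0\sim\chi_K^2$, the main term does not depend on $t$.

Both $V_{k,\gamma}$ and $W(a)$ are $L$-Lipschitz in $\gamma$, because each is concave in $\gamma$, nondecreasing, and between $0$ and $\gamma L$. It thus suffices to treat the $n$ values $\gamma=j\gamma_1/n$, $1\le j\le n$.

*Step 1: upper bound.* For each $a=j/L$ with $1\le j\le\lceil4L^2\rceil$, put $D=\min\{a,\lambda/2\}$. By Rogers' theorem, the ball $\{|v|^2\le a\}$ is covered by at most $CK^{5/2}(a/D)^{K/2}$ balls $\{|v-c|^2\le D\}$.

Describe each patch by a flag bit followed by the cheaper of two options:

- its position, with exact reconstruction;
- the least grid value $a\ge a_i$ and the index of a covering ball that contains it, with the center as reconstruction.

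Entropy is at most mean description length, so
$$V_{k,\gamma}(u)\le\frac1n\sum_iW(a_i)+\frac1L+O(\gamma\ln L).$$

*Step 2: a converse for all codes.* Define
$$T_i=\min\Big\{\Phi(a_i),\ \ \gamma r+\Phi\big((1-t)|\zeta_{[i]}|^2\big),\ \ \gamma L\Big\},\qquad X_i(c)=e^{(T_i-|u_{[i]}-c|^2)/\gamma}.$$
The three terms of the minimum give, respectively,
$$\mathbb EX_i(c)\le1,\qquad\mathbb E[X_i(c)\mid\xi]\le p,\qquad X_i(c)\le n.$$
The first bound is Lemma 2 with $\tau=1$. The second is Lemma 2 with $\tau=1-t$ and center $c-\sqrt t\,\xi_{[i]}$.

Take $A=L^6$. Apply Lemma 1(b) to the $X_i(c)$ conditionally on $\xi$, with $N=n$. Then apply it to their conditional means on the tile, with $N=p$. Except with probability $8Ke^{-A}$,
$$\frac1n\sum_iX_i(c)\le2(2+4KA)+4KA\le16KA.\tag{10}$$
There are $e^{O(L^5)}$ vectors $c$ with entries in $n^{-1}\mathbb Z\cap[-L,L]$. With high probability, (10) therefore holds for all of them, all $k$, and all $\gamma$ in the grid.

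The codewords of an optimal code are the cell means. By (7), they can be rounded to such vectors at a cost of at most $n^{-2}$ in $J$. For the rounded code, $J$ is the average of
$$J_i=|u_{[i]}-c_{S(i)}|^2+\gamma\ln\frac n{\#S(i)},$$
and (10) gives
$$\frac1n\sum_ie^{(T_i-J_i)/\gamma}=\sum_S\frac{\#S}n\cdot\frac1n\sum_{i\in S}X_i(c_S)\le16KA.$$
By Jensen's inequality,
$$V_{k,\gamma}(u)\ge\frac1n\sum_iT_i-O(\gamma\ln L)-n^{-2}.$$

*Step 3: removing the middle term of $T_i$.* Let $d_i=\big||\zeta_{[i]}|^2-a_i\big|$. The Lipschitz property, concavity and $t\le\rho$ give
$$\gamma r+\Phi\big((1-t)|\zeta_{[i]}|^2\big)\ge\rho\,\gamma L+(1-\rho)\Phi(a_i)-d_i\ge W(a_i)-d_i.$$
Thus $T_i\ge W(a_i)-d_i$.

Within a patch, the variables $\zeta_j^2-u_j^2$ are independent, with mean zero and variance $4t$. Hence $\mathbb Ed_i^2=4t/K$. By (6) and Chebyshev's inequality, with high probability, for all $k$ in this range,
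$$\frac1n\sum_id_i\le2\sqrt{\rho/K_1}+1/L.$$
This is $o(\rho)$ because $\rho K_1=r/(8\ln L)\to\infty$.

*Step 4: concentration.* Since $W$ is 1-Lipschitz in $a$, for every $\gamma$,
$$\Big|\frac1n\sum_iW(a_i)-\mathbb EW(a_0)\Big|\le\int_0^\infty\Big|\frac{\#\{i:a_i>a\}}n-\Pr(a_0>a)\Big|\,da.$$
By (6), the integral has mean at most $\sqrt{8K/p}\int_0^\infty\sqrt{\Pr(a_0>a)}\,da$. This is $O(\sqrt{K/p})$, because $\mathbb Ea_0^3\le15$. With high probability the integral is therefore at most $1/L$ for all $k\le L^2$. This proves (9).

*Step 5: larger penalties.* Whenever $\lambda\ge4$ and $\gamma L\ge2$, we have $W(a)\ge\min\{a,2\}\ge a-(a-1)^2/4$. Hence
$$\mathbb EW(a_0)\ge1-\frac1{2K}=1-o(\rho).\tag{11}$$
This applies at $\gamma=\gamma_1$. Monotonicity in $\gamma$ and (8) give $V_{k,\gamma}(u)=1+o(\rho)$ for all $\gamma\ge\gamma_1$.

**Case III: $K>L^4$.** Let $k'=\lceil L\rceil$. At this patch size $\lambda/2\ge\gamma L$, so $W(a)=\min\{a,\gamma L\}$. Also $\mathbb E|a_0-1|\le\sqrt2/L$. Case II therefore gives $V_{k',\gamma}(u)=\min\{1,\gamma L\}+o(\rho)$ for all $\gamma$.

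A $k$-patch contains disjoint $k'$-patches covering a fraction $1-O(1/L)$ of its pixels. Restricting a code to one of these subpatches gives a code for $k'$-patches with a translated partition, and hence the same entropy. Averaging over the subpatches,
$$V_{k,\gamma}(u)\ge(1-O(1/L))\,V_{k',\gamma}(u).$$
Together with (8), this gives $V_{k,\gamma}(u)=\min\{1,\gamma L\}+o(\rho)$. ∎

Cases II and III, with (11), also show that $V_{k,\gamma}(u)=|u|^2-o(\rho)$ whenever $K\ge L$, $\lambda\ge4$ and $\gamma L\ge2$. After the rescaling below, this is Remark 2.

### A.3 Proof of Theorem 1

We rotate the observation slightly toward the Wiener residual. A code correlated with that residual would gain from the rotation, which Proposition 1 forbids.

Put $v=s+\delta+\sigma^2$, which is bounded above and below, and define
$$u=\frac y{\sqrt v},\qquad w=\frac{x-\beta y}{\sigma\sqrt\beta}.$$
These are linear combinations of $(\xi,\omega,z/\sigma)$ with orthonormal coefficient vectors. The image $u$ is a $t$-texture with
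$$t=\frac sv=\frac{\theta\rho}{1-(1-\theta)\rho}.$$
Thus $\beta\ge t\ge\theta\rho$, and $t/\rho\le\theta/(1-(1-\theta)\rho_0)<1$.

Fix a small $\kappa>0$. For $h=\pm\kappa\sqrt\rho$, let
$$u^h=u\cos h+w\sin h.$$
Its coefficient vector is a unit vector, and its $\xi$-coefficient has absolute value at most $\sqrt t+|h|\le\sqrt\rho$. So $u^h$ is a $t'$-texture with $t'\le\rho$, and Proposition 1 applies to $u$ and $u^h$.

Take any near-optimal code for $y$. Dividing its codewords by $\sqrt v$ and its penalty $\gamma$ by $v$ gives an $o(\rho)$-optimal code $(\Pi,c)$ for $u$, with output $\hat u=\hat x/\sqrt v$. Write $V$ for the optimal loss at these parameters. Uniformly over codes and parameters,
$$J(\Pi,c;u^h)\ge V(u^h)\ge V(u)-o(\rho)\ge J(\Pi,c;u)-o(\rho).$$
On the other hand, (3) and (7) give
$$J(\Pi,c;u^h)-J(\Pi,c;u)=|u^h|^2-|u|^2-2\langle\hat u,u^h-u\rangle=o(\rho)-2\langle\hat u,u^h-u\rangle.$$
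Therefore
$$\langle\hat u,w\rangle\sin h\le(1-\cos h)\langle\hat u,u\rangle+o(\rho).$$

By (3) and (8), $|\hat u-u|^2\le1+o(1)$, so $|\langle\hat u,u\rangle|\le3$. Using both signs of $h$,
$$|\langle\hat u,w\rangle|\le3\tan(|h|/2)+o(\sqrt\rho)\le(2\kappa+o(1))\sqrt\rho.$$
Since $\kappa$ is arbitrarily small, with high probability every near-optimal output satisfies, uniformly,
$$\langle\hat x,x-\beta y\rangle=o(\sqrt{\rho\beta})=o(\beta).$$

This includes the output $y$ at $\gamma=0$. By linearity, $\langle\tilde x-\beta y,x-\beta y\rangle=o(\beta)$. Finally, (7) applied to $w$ gives $|x-\beta y|^2=(1+o(1))\beta\sigma^2$. Expanding $|(\tilde x-\beta y)-(x-\beta y)|^2$ proves the theorem. ∎

### A.4 Proof of Theorem 2

By Lemma 3 and a Gaussian tail bound, with probability at least $1-1/n$, for all $i,j$,
$$\big|\langle z_{[i]},z_{[j]}\rangle-\sigma^2\mathbf 1_{i=j}\big|\le\frac1L,\qquad\big|\langle x_{[i]}-x_{[j]},z_{[i]}\rangle\big|\le\frac{|x_{[i]}-x_{[j]}|}L.\tag{12}$$
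We work on this event.

Let $X,Y,Z$ be the arrays of patches of $x,y,z$, with norm $\|X\|^2=\frac1n\sum_i|x_{[i]}|^2$. For a partition with $M$ cells, let $P$ be the orthogonal projection that replaces each patch by its cell mean. Put $B=\|X-PX\|$.

Average (12) over uniform $i$ and uniform $j\in S(i)$. The corresponding average of $|x_{[i]}-x_{[j]}|^2$ is $2B^2$, so
$$\|Z\|^2=\sigma^2+O(1/L),\qquad\|PZ\|^2=\sigma^2\frac Mn+O(1/L),\qquad|\langle X-PX,Z\rangle|\le\frac{\sqrt2B}L.\tag{13}$$
With cell means as codewords, every partition therefore has loss
$$J(\Pi)=B^2+\sigma^2\Big(1-\frac Mn\Big)+\gamma H(\Pi)+O\Big(\frac{1+B}L\Big).\tag{14}$$

Let $\Pi^*$ group the clean patches by their nearest codeword in $\mathcal C$. It has $B^2\le\delta$ and $H\le r$, and $\gamma r=(1+\eta)s^*=O(1)$.

Now let $(\Pi,c)$ be near-optimal. Replacing its codewords by cell means lowers $J$ by their mean squared displacement, which is thus at most $\varepsilon_n$. By (3), the output moves by at most $\sqrt{\varepsilon_n}=o(\sqrt\rho)$. Since $U\ge\mathcal E\ge\rho\sigma^2$, we may assume that the codewords are cell means. Comparison with $\Pi^*$ in (14) shows that $B=O(1)$.

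*Few patches lie in small cells.* Let $F$ be the union of the cells with at most $L$ members, and put $\phi=\#F/n$. Suppose that $\phi\ge1/L$. Form $\Pi'$ by repartitioning $F$ according to $\Pi^*$. This has three effects:

- $B^2$ increases by at most $\phi\delta$;
- $M/n$ decreases by at most $\phi$;
- the contribution of $F$ to the entropy changes from at least $\phi(L-\ln L)$ to at most $\phi\ln(p/\phi)\le\phi(r+\ln L)$.

By (14) and (5),
$$-\varepsilon_n\le J(\Pi')-J(\Pi)\le-\phi\big(\eta(\sigma^2+\delta)-2\gamma\ln L\big)+O(1/L).$$
Since $\gamma\ln L\to0$, this gives $\phi=o(\rho)$. The same conclusion is immediate if $\phi<1/L$. Hence $M/n\le\phi+1/L=o(\rho)$.

*The error.* Comparing $\Pi$ with $\Pi^*$ again,
$$B^2+\gamma H(\Pi)\le\delta+\gamma r+o(\rho).\tag{15}$$
In particular, $B^2\le(1+\eta)U+o(\rho)$. For any $b\in[0,1]$, (13) gives
$$\begin{aligned}\|(1-b)PY+bY-X\|^2&=(1-b)^2B^2+b^2\|Z\|^2+(1-b^2)\|PZ\|^2-2b(1-b)\langle X-PX,Z\rangle\\&=(1-b)^2B^2+b^2\sigma^2+o(\rho).\end{aligned}\tag{16}$$
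As in (3), the left side is at least $|(1-b)\hat x+by-x|^2$. Taking $b=0$ gives the first claim. Taking $b=U/(\sigma^2+U)$ gives the second, since then $(1-b)^2U+b^2\sigma^2=\mathcal E$. ∎

For Remark 1, restrict to $M\le p$, so that $M/n\le n^{\rho_0-1}$. The partition $\Pi^*$ is feasible, so (14) with $\gamma=0$ gives $B^2\le\delta+O(1/L)$ at the minimizer. Now use (16) with $b=0$.

### A.5 Proof of Corollary 1

Part 1 is Theorem 2 with $\eta/2$ in place of $\eta$.

For part 2, choose $\theta<1$ with $\theta^2>1-\eta$, and apply Theorem 1 with $\theta\delta$ in place of $\delta$. The signal then has power at least $\theta^2U$, so $\beta\sigma^2\ge\theta^2\mathcal E$.

The periodic part has at most $2^R$ distinct patches of each size. By Lemma 3, with high probability $\theta\delta|\omega_{[i]}|^2\le\delta$ for all $i$ and all $k\ge L^2$. Thus $x\in\mathcal Q_n$ with high probability. By Fubini's theorem, some realization $x\in\mathcal Q_n$ satisfies the lower bound with high probability over $z$ alone. ∎

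### A.6 Proof of Theorem 3

Conditionally on $\xi$, the proof of Theorem 2 applies with $\delta=0$. Lemma 3 on the tile gives, with high probability,
$$\langle x_{[i]},x_{[j]}\rangle=s\big(\mathbf 1_{i\equiv j\bmod\ell}+O(1/L)\big)\quad\text{for all }i,j.$$
Each residue class has $n/p$ members, so
$$\|PX\|^2\le s\sum_S\frac{\#S}n\min\Big\{1,\frac n{p\,\#S}\Big\}+O(s/L).$$

For $h\ge0$, convexity of the exponential on $[0,r]$ gives $\min\{1,e^{h-r}\}\le e^{-r}+h/r$. Taking $h=\ln(n/\#S)$ yields
$$B^2=\|X\|^2-\|PX\|^2\ge s\big(1-H(\Pi)/r-o(1)\big).$$
Combine this with (15), using $\gamma r=(1+\eta)s^*=O(\rho)$:
$$B^2\le\gamma\big(r-H(\Pi)\big)+o(\rho)\le\frac{1+\eta}\theta B^2+o(\rho).$$
Since $1+\eta<\theta$, we have $B^2=o(\rho)$. Equation (16) with $b=0$ completes the proof. ∎

### A.7 Proof of Corollary 2

Choose $\theta\in(1-\eta,1)$, and set
$$s=\frac{\theta\rho}{1-\rho},\qquad x=\frac12+\sqrt{\frac s{2\alpha}}\,\xi.$$
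Since $\alpha/L\to\infty$, with high probability the pixels of $x$ tend to $\frac12$ uniformly. On this event, write
$$y':=\sqrt{2\alpha}\,\Big(\frac y\alpha-\frac12\Big)=\sqrt s\,\xi+z'.$$
Given $\xi$, the $z'_i$ are independent centered and rescaled Poisson variables. Their Poisson parameters tend to infinity and their variances $2x_i$ tend to one, both uniformly. They therefore converge uniformly to $\mathcal N(0,1)$ in quadratic Wasserstein distance. Coupling pixel by pixel gives standard Gaussian noise $z$, independent of $\xi$, with $|z-z'|=o(1)$ with high probability.

Moving an image by $o(1)$ changes the loss of any code with bounded distortion by $o(1)$. By (8), all $o(1)$-optimal codes for either image have bounded distortion. After rescaling, every $o(1/\alpha)$-optimal code for $y/\alpha$ is thus $o(1)$-optimal for $\sqrt s\,\xi+z$.

Since $\liminf\rho>0$, Theorem 1 applies with $\sigma=1$ and $\delta=0$. It gives
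$$2\alpha|\hat x-x|^2\ge(1-o(1))\beta\ge(1-o(1))\theta\rho.$$
Fubini's theorem again provides a deterministic image. ∎
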